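\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CT}{\hat{C}_{n,h}^{(T)}}

\begin{document}
\title[The transformation kernel estimator of copulas]{An elementary proof of uniform in bandwidth consistency for the transformation kernel estimator of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seck, Ba and Lo gave a uniform in bandwidth law of the iterated logarithm for the transformation kernel estimator of a copula. We prove it by a short, self-contained argument. A count in a $2\times2$ table bounds the deviation of the estimator by one random variable that does not involve the bandwidth, and the inequalities of Doob and McDiarmid control that variable. The result holds for all copulas, transformations and bandwidths. For nonnegative kernels the constant $3$ is lowered to $1/2$, which is optimal. We also deduce strong consistency and correct the accompanying theorem on the bias.
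\end{abstract}

\maketitle

\section{Introduction}
Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random pair with continuous marginal distribution functions $F,G$ and copula $C$. Thus $C$ is the distribution function of $Z_i=(U_i,V_i)=(F(X_i),G(Y_i))$. Write $F_n,G_n$ for the empirical margins of the first $n$ pairs, and put $\hat U_i=\frac{n}{n+1}F_n(X_i)$ and $\hat V_i=\frac{n}{n+1}G_n(Y_i)$. Omelka \textit{et al.} \cite{OGV} (2009) proposed to estimate $C$ on $(0,1)^2$ by
\begin{equation}\label{est}
\CT(u,v)=\frac1n\sum_{i=1}^n K\left(\frac{\phi^{-1}(u)-\phi^{-1}(\hat U_i)}{h}\right)K\left(\frac{\phi^{-1}(v)-\phi^{-1}(\hat V_i)}{h}\right).
\end{equation}
Here $h>0$ is the bandwidth, $\phi$ is a distribution function on $\mathbb R$ and $\phi^{-1}$ is its quantile function. This covers every increasing bijection of an interval onto $(0,1)$ or $[0,1]$, once it is extended by $0$ and $1$. We take $K(x)=\int_{-\infty}^xk(s)\,ds$, where $k$ is integrable, vanishes outside $[-1,1]$ and satisfies
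\begin{itemize}
\item[(K.1)] $\int k(s)\,ds=1$;
\item[(K.2)] $\int s\,k(s)\,ds=0$.
\end{itemize}
Throughout,
$$\kappa=\Big(\int|k(s)|\,ds\Big)^2,\qquad R_n=\Big(\frac{n}{2\log\log n}\Big)^{1/2}.$$
Note that $\kappa=1$ when $k\ge0$.

The main theorem of Seck \textit{et al.} \cite[Theorem 2.1]{SBL} (2016) is the following. If $\phi$ and $C$ have bounded first derivatives, $(\log n)^{-1}\le b_n<1$ and $b_n\to0$, then for some $c>0$, almost surely,
\begin{equation}\label{old}
R_n\sup_{\frac{c\log n}{n}\le h\le b_n}\ \sup_{(u,v)\in(0,1)^2}\big|\CT(u,v)-\E\CT(u,v)\big|=O(1).
\end{equation}
(Continuity of the margins is implicit there. Example \ref{ex3} shows that it is needed.) The companion papers \cite{BSL1,BSL2} state the bound $3$ for the upper limit. The argument in these papers uses a general theorem of Mason and Swanepoel \cite{MS1}, after checking variance, entropy and measurability conditions. It also uses a strong approximation by a Kiefer process and a law of the iterated logarithm for multiparameter Gaussian processes.

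Our aim is to prove \eqref{old} without these tools, and without quoting any theorem on empirical processes. The estimator is an average of values of the empirical copula, so the bandwidth can be removed by the triangle inequality. The ranks can be removed by comparing two $2\times2$ tables with equal margins. What remains is to count independent points in quadrants.

Several of these ideas are known. Treating a smoothed distribution function as an average of the empirical one is classical; see Winter \cite{Win} (1979) and, for uniform in bandwidth results without ranks, Mason and Swanepoel \cite{MS2} (2013). The integral formula for \eqref{est} appears in \cite{SBL} itself, where it serves to compute moments. The closest earlier argument is that of Janssen \textit{et al.} \cite{JSV} (2012) for the Bernstein copula estimator. It combines averaging with the almost sure rate of the empirical copula. That rate goes back to Deheuvels \cite{Deh} (1979). It is usually derived from the theorem of Kiefer \cite{Kie} (1961) or, for smooth copulas, from a strong approximation as in Bouzebda and Zari \cite{BZ}. We prove directly the part of Kiefer's results that is needed (Proposition \ref{p2}). For this we use standard symmetrization \cite[Lemma 2.3.1]{VW} and the device, due to Wichura \cite{Wic} (1969) and Cairoli \cite{Cai} (1970), of applying a maximal inequality one coordinate at a time. It is also well known that passing to ranks costs at most a constant factor; see Maga \cite{Mag} (2026) for a recent version. We have not seen the $2\times2$ comparison elsewhere. It makes this factor equal to one, and so gives the optimal constant.

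Section 2 contains the results and their proofs. Section 3 draws the consequences for data-driven bandwidths, and Section 4 gives three examples on the sharpness of the statements. Proposition \ref{p2} is proved in the Appendix.

\section{Main results}
The first theorem contains \eqref{old}, for every $c>0$ and every sequence $(b_n)$.

\begin{theorem}\label{t1}
For every copula $C$ and every distribution function $\phi$, almost surely,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\ R_n\sup_{h>0}\ \sup_{(u,v)\in(0,1)^2}\big|\CT(u,v)-\E\CT(u,v)\big|\le\frac{\kappa}{2}.
\end{equation}
\end{theorem}

The second is \cite[Theorem 2.2]{SBL} with one added hypothesis, namely that $\phi'$ is Lipschitz. The Probit transformation satisfies it. Without it the statement is false, by Example \ref{ex2}.

\begin{theorem}\label{t2}
Let the second-order partial derivatives of $C$ exist and be bounded on $(0,1)^2$, and let $\phi'$ exist and be bounded and Lipschitz on $\mathbb R$. If $b_n>0$ and $R_nb_n^2\to0$, then
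\begin{equation}\label{bias}
R_n\sup_{0<h\le b_n}\ \sup_{(u,v)\in(0,1)^2}\big|\E\CT(u,v)-C(u,v)\big|\longrightarrow0.
\end{equation}
\end{theorem}

The consistency result \cite[Proposition 1]{SBL} needs no derivatives at all.

\begin{proposition}\label{p1}
Let $\phi$ be continuous and $0<b_n\to0$. For every copula $C$, almost surely,
$$\sup_{0<h\le b_n}\ \sup_{(u,v)\in(0,1)^2}\big|\CT(u,v)-C(u,v)\big|\longrightarrow0.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\mu$ be the law of $Z_1$. Its margins are uniform, so
\begin{equation}\label{lip}
|C(u,v)-C(u',v')|\le|u-u'|+|v-v'|.
\end{equation}
A \emph{quadrant} is a set $I\times J$ in which each factor is an interval $[0,x]\subset[0,1]$ or the complement of one in $[0,1]$. Put
$$D_n=\sup_{Q\text{ quadrant}}\big|\#\{i\le n:Z_i\in Q\}-n\mu(Q)\big|.$$
By right-continuity, quadrants with rational corners suffice, so $D_n$ is measurable. We discard the null event on which two $U_i$ or two $V_i$ coincide. Then $(n+1)\hat U_i$ is the rank of $U_i$ among $U_1,\dots,U_n$, and likewise for $\hat V_i$.

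\medskip\noindent\textbf{Step 1: removing the ranks.}
Let $\hat C_n(u,v)=\frac1n\#\{i\le n:\hat U_i\le u,\hat V_i\le v\}$. We claim that
\begin{equation}\label{rank}
|\hat C_n(u,v)-C(u,v)|\le\frac{D_n+2}{n},\qquad (u,v)\in[0,1]^2.
\end{equation}
With $i$ ranging over $\{1,\dots,n\}$, set
\begin{align*}
A&=\{i:\hat U_i\le u\},& I&=[0,\#A/n],& A'&=\{i:U_i\in I\},\\
B&=\{i:\hat V_i\le v\},& J&=[0,\#B/n],& B'&=\{i:V_i\in J\},
\end{align*}
and
$$\delta=\#(A\cap B)-n\mu(I\times J).$$
The number $\#A=\min(n,\lfloor(n+1)u\rfloor)$ is within $1$ of $nu$, and $\#B$ is within $1$ of $nv$. By \eqref{lip}, it is therefore enough to show that $|\delta|\le D_n$.

Both $A$ and $A'$ are initial segments when the indices are ordered by $U_i$, so one contains the other. The same is true of $B$ and $B'$. Replacing $A,A',I$ by their complements reverses the first inclusion. It also turns $\delta$ into $-\delta$, because the two values add up to $\#B-n|J|=0$, and it preserves the relation $\#A=n|I|$. The same applies to $B,B',J$. We may thus assume that $A\subset A'$ and $B\subset B'$. Since $I\times J$ and $I^c\times J^c$ are still quadrants,
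\begin{align*}
\delta&=\#(A\cap B)-n\mu(I\times J)\le\#(A'\cap B')-n\mu(I\times J)\le D_n,\\
\delta&=\#(A^c\cap B^c)-n\mu(I^c\times J^c)\ge\#(A'^c\cap B'^c)-n\mu(I^c\times J^c)\ge-D_n.
\end{align*}
This proves \eqref{rank}.

\medskip\noindent\textbf{Step 2: removing the bandwidth.}
Fix $h>0$ and $u,v\in(0,1)$, and write $u_s=\phi(\phi^{-1}(u)-sh)$ and $v_t=\phi(\phi^{-1}(v)-th)$. For $0<w<1$, the inequality $\phi^{-1}(w)\le x$ is equivalent to $w\le\phi(x)$. Hence
$$K\left(\frac{\phi^{-1}(u)-\phi^{-1}(w)}{h}\right)=\int\I\{w\le u_s\}\,k(s)\,ds,$$
and so
\begin{equation}\label{avg}
\CT(u,v)=\iint\hat C_n(u_s,v_t)\,k(s)k(t)\,ds\,dt.
\end{equation}
Define the nonrandom function $C_h(u,v)=\iint C(u_s,v_t)\,k(s)k(t)\,ds\,dt$. By \eqref{rank},
\begin{equation}\label{key}
\big|\CT(u,v)-C_h(u,v)\big|\le\kappa\,\frac{D_n+2}{n}\qquad\text{for all }h,u,v.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
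The following bounds are proved in the Appendix.

\begin{proposition}\label{p2}
We have $\E D_n\le48\sqrt n$ for all $n$ and, almost surely,
$$\limsup_{n\to\infty}\frac{D_n}{\sqrt{2n\log\log n}}\le\frac12.$$
\end{proposition}

Taking expectations in \eqref{key} gives
\begin{equation}\label{mean}
\big|\E\CT(u,v)-C_h(u,v)\big|\le\frac{50\kappa}{\sqrt n}\qquad\text{for all }h,u,v.
\end{equation}
Adding \eqref{key} and \eqref{mean}, we find
$$R_n\sup_{h,u,v}\big|\CT(u,v)-\E\CT(u,v)\big|\le\kappa\,\frac{D_n+52\sqrt n}{\sqrt{2n\log\log n}},$$
and \eqref{lil} follows from Proposition \ref{p2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In this proof the $O$-terms are uniform in $u,v\in(0,1)$ and $s,t\in[-1,1]$. The hypotheses on $\phi$ give
$$u_s-u=O(h),\qquad u_s-u=-sh\,\phi'(\phi^{-1}(u))+O(h^2),$$
and similarly for $v_t-v$. The partial derivatives $\partial_1C,\partial_2C$ are Lipschitz on $(0,1)^2$, and are bounded by $1$ by \eqref{lip}. Taylor's formula at $(u,v)$, which extends by continuity to the closed square, yields
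\begin{align*}
C(u_s,v_t)-C(u,v)={}&-sh\,\phi'(\phi^{-1}(u))\,\partial_1C(u,v)\\
&-th\,\phi'(\phi^{-1}(v))\,\partial_2C(u,v)+O(h^2).
\end{align*}
Integrate against $k(s)k(t)$. By (K.1) and (K.2), $C_h-C=O(h^2)$. In view of \eqref{mean}, the left side of \eqref{bias} is $O(R_nb_n^2+R_n/\sqrt n)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
A continuous distribution function is uniformly continuous, so $\omega(h)=\sup_{|x-y|\le h}|\phi(x)-\phi(y)|$ tends to $0$ with $h$. For $|s|,|t|\le1$, both $|u_s-u|$ and $|v_t-v|$ are at most $\omega(h)$. Then (K.1), \eqref{lip} and \eqref{key} give
\begin{equation}\label{cons}
\big|\CT(u,v)-C(u,v)\big|\le\kappa\,\frac{D_n+2}{n}+2\kappa\,\omega(h).
\end{equation}
Finally, $D_n/n\to0$ almost surely by Proposition \ref{p2}.
\end{proof}

\section{Bandwidth choice}
Inequalities \eqref{key} and \eqref{cons} hold for all $h,u,v$ outside a single null set. We may therefore insert any bandwidth $\hat h=\hat h_n(u,v)\in(0,b_n]$, depending on the data and on the location. If $\phi$ is continuous and $b_n\to0$, the resulting estimator converges to $C$ uniformly, almost surely. This includes the cross-validation bandwidth of \cite[Section 3]{SBL}.

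The condition $b_n\ge(\log n)^{-1}$ in \eqref{old} is incompatible with $R_nb_n^2\to0$. Theorem \ref{t1} has no such condition, so it can be combined with Theorem \ref{t2}. Under the hypotheses of the latter, almost surely,
$$\limsup_{n\to\infty}R_n\sup_{(u,v)\in(0,1)^2}\big|\hat C^{(T)}_{n,\hat h}(u,v)-C(u,v)\big|\le\frac\kappa2.$$
For $k\ge0$ and $\eta>0$, the band of half-width $(1+\eta)/(2R_n)$ around the estimator thus contains $C$ for all large $n$, almost surely. The value $1/2$ was already used in the simulations of \cite{BSL1}, where the theorem gives only the bound $3$.

\section{Examples}
In this section $k\ge0$, so that $\kappa=1$. The proofs above do not depend on these examples.

\begin{example}[The constant $1/2$ is attained by a smooth copula]\label{ex1}
Convolve the indicators of $(-\infty,\frac12]$, $(\frac12,\frac34]$ and $(\frac34,\infty)$ with a smooth symmetric probability density supported in $[-0.05,0.05]$. The resulting functions $f_1,f_2,f_3$ add up to $1$, and their integrals over $[0,1]$ are $\frac12,\frac14,\frac14$. Hence
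$$2f_1(u)f_1(v)+4f_2(u)f_3(v)+4f_3(u)f_2(v)$$
is a smooth copula density. It satisfies $\mu([0,0.55]^2)=\mu([0,0.7]^2)=\frac12$.

Let $p_n$ be the proportion of $Z_1,\dots,Z_n$ in $[0,0.55]^2$. Both $|\hat U_i-U_i|$ and $|\hat V_i-V_i|$ are at most $(D_n+1)/n$. So, almost surely, $\hat C_n=p_n$ on $[0.58,0.62]^2$ for all large $n$. Let $\phi$ be continuous and $\omega(h)\le0.02$. For such $n$, \eqref{avg} gives $\CT(0.6,0.6)=p_n$, while $C_h(0.6,0.6)=\frac12$. Khinchin's law of the iterated logarithm for a fair coin states that $\limsup R_n|p_n-\frac12|=\frac12$ almost surely. By \eqref{mean}, equality holds in \eqref{lil}, even if $h$ is restricted as in \eqref{old}.
\end{example}

\begin{example}[A bounded $\phi'$ is not enough for the bias]\label{ex2}
Let $C(u,v)=uv$. Let $\phi$ be a strictly increasing distribution function with a bounded continuous derivative, such that $\phi(x)=\frac12+x+|x|^{3/2}$ for $|x|\le0.1$. Put $m=\int|s|^{3/2}k(s)\,ds>0$. For $h\le0.1$,
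$$C_h(\tfrac12,\tfrac12)=\big(\tfrac12+mh^{3/2}\big)^2\ge C(\tfrac12,\tfrac12)+mh^{3/2}.$$
Take $h=b_n=n^{-1/4}$, so that $R_nb_n^2\to0$. By \eqref{mean}, the left side of \eqref{bias} is eventually at least $R_n(mn^{-3/8}-50n^{-1/2})$, which tends to infinity.
\end{example}

\begin{example}[The margins must be continuous]\label{ex3}
Let $X_i$ be uniform on $\{0,1\}$ and independent of $Y_i$. Let $\phi$ be the standard Gaussian distribution function and $h=c\log n/n$. Choose $v_n$ so close to $1$ that the second factor in \eqref{est} always equals $1$. If $p_n$ is the proportion of zeros among $X_1,\dots,X_n$, then for large $n$
$$\CT(\tfrac12,v_n)=p_n\,K\Big(-\frac1h\,\phi^{-1}\Big(\frac{np_n}{n+1}\Big)\Big).$$
Since $\sqrt n\,h\to0$, the central limit theorem shows that this variable converges in law to the uniform distribution on $\{0,\frac12\}$. Its deviation from its mean does not tend to $0$, so \eqref{old} fails.
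\end{example}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We use two textbook inequalities.
\begin{itemize}
\item \emph{Doob} \cite[Chapter VII]{Doo}. A nonnegative submartingale $W_1,\dots,W_N$ satisfies $\E\max_mW_m^2\le4\,\E W_N^2$.
\item \emph{McDiarmid} \cite{McD}. Let $M$ be a measurable function of $N$ independent variables that changes by at most $1$ when any one of them is changed. Then $\Pp(|M-\E M|\ge r)\le2e^{-2r^2/N}$ for all $r>0$.
\end{itemize}
Inequalities between vectors are meant coordinatewise. The $\varepsilon_i$ are independent fair signs, independent of everything else.

\begin{proof}[Proof of Proposition \ref{p2}]
Put $M_N=\max_{n\le N}D_n$.

\medskip\noindent\textbf{Random signs.}
For any fixed points $x_1,\dots,x_N\in\mathbb R^d$,
\begin{equation}\label{signs}
\E\sup_{x\in\mathbb R^d}\Big|\sum_{i\le N}\varepsilon_i\I\{x_i\le x\}\Big|^2\le4^dN.
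\end{equation}
We use induction on $d$. For $d=0$ all the indicators equal $1$, and $\E(\sum\varepsilon_i)^2=N$. For $d\ge1$, write $x_i=(y_i,t_i)\in\mathbb R^{d-1}\times\mathbb R$ and relabel the points so that $t_1\le\dots\le t_N$. Every set $\{i:t_i\le t\}$ is then an initial segment, so the supremum in \eqref{signs} is at most $\max_{m\le N}W_m^2$, where
$$W_m=\sup_{y\in\mathbb R^{d-1}}\Big|\sum_{i\le m}\varepsilon_i\I\{y_i\le y\}\Big|.$$
This is the maximum of the absolute values of finitely many martingales in the filtration of the signs, hence a submartingale. By Doob's inequality and the induction hypothesis, $\E\max_mW_m^2\le4\,\E W_N^2\le4^dN$.

\medskip\noindent\textbf{The mean.}
The indicator of a quadrant is a constant plus a signed sum of at most three functions $\I\{\,\cdot\le z\}$. Hence $M_N\le3L_N$, where
$$L_N=\sup_{n,z}\Big|\sum_{i\le n}\big(\I\{Z_i\le z\}-C(z)\big)\Big|$$
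and the supremum is over $n\le N$ and $z\in[0,1]^2$. Let $(Z_i')$ be an independent copy of $(Z_i)$. Apply Jensen's inequality, and then exchange $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$, which preserves the joint law. This gives
\begin{align*}
\E L_N&\le\E\sup_{n,z}\Big|\sum_{i\le n}\big(\I\{Z_i\le z\}-\I\{Z_i'\le z\}\big)\Big|\\
&=\E\sup_{n,z}\Big|\sum_{i\le n}\varepsilon_i\big(\I\{Z_i\le z\}-\I\{Z_i'\le z\}\big)\Big|\\
&\le2\,\E\sup_{n,z}\Big|\sum_{i\le N}\varepsilon_i\I\{(i,Z_i)\le(n,z)\}\Big|.
\end{align*}
Condition on the $Z_i$ and use \eqref{signs} with $d=3$ and $x_i=(i,Z_i)$. By the Cauchy--Schwarz inequality, the last expectation is at most $8\sqrt N$. Therefore
$$\E D_N\le\E M_N\le48\sqrt N.$$

\medskip\noindent\textbf{The almost sure bound.}
Fix $\theta>1$. For large $j$, put $N_j=\lceil\theta^j\rceil$ and $r_j=\theta\,(\frac12N_j\log\log N_j)^{1/2}$. Changing one $Z_i$ changes each quadrant count by at most $1$, and so changes $M_N$ by at most $1$. By McDiarmid's inequality,
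$$\Pp\big(M_{N_j}\ge48\sqrt{N_j}+r_j\big)\le2(\log N_j)^{-\theta^2}\le2(j\log\theta)^{-\theta^2},$$
which is summable in $j$. By the Borel--Cantelli lemma, almost surely, for all large $j$ and all $N_{j-1}<n\le N_j$,
$$\frac{D_n}{\sqrt{2n\log\log n}}\le\frac{48\sqrt{N_j}+r_j}{\sqrt{2N_{j-1}\log\log N_{j-1}}}.$$
The right side tends to $\theta^{3/2}/2$. Letting $\theta$ decrease to $1$ along a sequence completes the proof.
\end{proof}

\begin{remark}
McDiarmid's inequality is needed only for the optimal constant. Let $\lambda>0$. In the induction, apply Doob's inequality to $e^{\lambda W_m}$ in place of $W_m$, and symmetrize inside the convex function $x\mapsto e^{\lambda x}$. This gives
$$\E e^{\lambda L_N}\le4^3\,\E e^{2\lambda|\varepsilon_1+\dots+\varepsilon_N|}\le128\,e^{2\lambda^2N}.$$
Hence $\Pp(L_N\ge r)\le128\,e^{-r^2/(8N)}$. The Borel--Cantelli lemma along $N=2^j$ then gives $D_n=O(\sqrt{n\log\log n})$ almost surely, which suffices for \eqref{old}.
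\end{remark}

\end{document}
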